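# Recent History Functional Linear Models with One Visit per Subject and a Shot-Noise Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the recent history functional linear model, the current response depends on the predictor over a window in the past. We ask whether the model can be learned when each subject is seen only once, so that nobody's predictor is ever measured in the window. For Gaussian predictors it cannot, in general. We show that it can when the predictor is an arbitrary Gaussian process plus a shot noise that starts at time zero and has an unknown positive pulse shape. If the pulse is monotone, or rises and falls asymmetrically, one noisy visit at a random time identifies the regression surface and its window under weak conditions on the errors. Rates are derived for a known window, a smooth pulse that is monotone beyond the delay, and subexponential tails. With a fixed basis, a cumulant estimator attains the uniform rate $(\log n/n)^{2/5}$ if the pulse is known or positive at zero. Over lag profiles of Hölder smoothness $r$, the exact minimax rate is $(\log\log n/\log n)^r$.

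**Keywords**

Cross-sectional data; Cumulants; Functional data analysis; Identifiability; Minimax rate; Sparse design

## 1. Introduction

We study regression on the history of a predictor when that history has not been recorded. Consider a survey in which an exposure biomarker and a health outcome are measured once, on people of different ages. The outcome may respond to the exposure of several years earlier, and one would like to know which years matter and by how much.

The recent history functional linear model of Kim et al. (2011) describes such an effect by

$$E\{Y(t)\mid X\}=\alpha(t)+\int_{t-\delta_1}^{t-\delta_2}X(s)\beta(s,t)\,ds,\qquad t\in[\delta_1,T],\tag{1}$$

with lags $0<\delta_2<\delta_1<T$. Those authors note that few observations fall in the window when the design is sparse. Following Yao et al. (2005), they respond by smoothing covariances across subjects, which requires that some subjects be seen at least twice. Other work on historical effects also uses repeated measurements or whole curves (Malfait and Ramsay, 2003; Xun et al., 2022; Kneip et al., 2026). So do the methods for short fragments of curves (Delaigle and Hall, 2016; Lin et al., 2021).

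With one visit, covariances supply a single linear equation for the function $\beta(\cdot,t)$. We show that the remaining equations can come from the shape of the distribution at that visit. Suppose that part of the predictor is built from random shocks, whose traces change as they age. Higher powers of the current measurement then weight old and recent shocks differently, and these powers can stand in for the missing visits.

That non-Gaussianity restores identification is an old idea from errors-in-variables regression (Geary, 1942; Reiersøl, 1950). Nath and Yuan (2026) use cumulants to recover finitely many latent slopes. The closest work on dynamics is that of Recke and Hansen (2026). They prove that the drift matrix of a Lévy-driven linear system is generically identified, up to time scale, by its stationary cumulants. Schwank and Drton (2026) recover the drift of a causally structured diffusion from its stationary law. Mareček et al. (2026) fit parametric lagged drifts to repeated cross-sections, where the lagged inputs are common to the population. Here the unknown is a bivariate function acting on each subject's own unobserved past. The predictor need not be Markov, both variables are measured with error, and no exceptional set of surfaces is excluded. To our knowledge, neither identification nor a rate of convergence was previously available for this problem.

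Section 2 describes the model. Section 3 gives the identification theorem, the estimator and its rates, and Section 4 discusses limitations. Assumptions, proofs and smoothing formulas are collected in the Appendices.

## 2. Data and model

Subject $i=1,\dots,n$ is seen at one random time $T_i\in[0,T]$. We observe i.i.d. triples $(T_i,U_i,V_i)$, where

$$U_i=X_i(T_i)+\varepsilon_i,\qquad V_i=\alpha(T_i)+\int_{T_i-\delta_1}^{T_i-\delta_2}X_i(s)\beta(s,T_i)\,ds+e_i .$$

The second equation is imposed only for $T_i\ge\delta_1$. The error $e_i$ combines model error and measurement error, and its law may depend on $T_i$. We write $E_t$ for expectation given $T_i=t$. The predictor is

$$X(t)=\mu_X(t)+Z(t)+\int_0^t g(t-s)\,dL(s).\tag{2}$$

Here $Z$ is a centered Gaussian process with arbitrary covariance. The process $L$ is an independent, centered, pure jump Lévy process with Lévy measure $\nu$. The *pulse* $g$ is the trace left by a unit shock. Lévy-driven components of this kind are used for longitudinal biomarkers by Asar et al. (2020). The predictor is Gaussian exactly when $\nu=0$. A *specification* is a choice of all the ingredients above, and all of them, including both error laws, are unknown.

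Define the lag profile and its convolution with the pulse by

$$\gamma_t(u)=\beta(t-u,t)1_{[\delta_2,\delta_1]}(u),\qquad B_t(u)=(\gamma_t*g)(u)=\int_0^u\gamma_t(w)g(u-w)\,dw .$$

By the stochastic Fubini theorem, the shocks contribute $\int_0^tB_t(t-s)\,dL(s)$ to the response. Thus a shock of size $z$ and age $u$ displaces $(U,V)$ by $z(g(u),B_t(u))$. It follows that

$$E_t\,e^{iaU+ib(V-e)}=\phi_\varepsilon(a)e^{\Lambda_t(a,b)},\qquad \Lambda_t(a,b)=Q_t(a,b)+\int_0^t\Psi\{ag(u)+bB_t(u)\}\,du.\tag{3}$$

In (3), $\phi_\varepsilon$ is the characteristic function of $\varepsilon$, $\Psi(x)=\int(e^{ixz}-1-ixz)\nu(dz)$, and $Q_t$ is the logarithm of a bivariate normal characteristic function.

## 3. Estimation and asymptotic properties

### 3.1. Identification

Call $g$ *rigid* if Borel sets $A,A'\subset[0,T]$ can differ only by a null set whenever $\int_Af(g)\,du=\int_{A'}f(g)\,du$ for all bounded Borel $f$. Strictly monotone pulses are rigid.

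So is a $C^1$ pulse with $g'>0$ before its mode and $g'<0$ after it, provided that the two absolute slopes differ at almost every height that is attained twice. To see this, let $u_\pm$ be the two inverse branches. The image under $g$ of Lebesgue measure on $A$ has density $1_A(u_-)|u_-'|+1_A(u_+)|u_+'|$, and this value determines both indicators. For analytic $g$, the slope condition fails only if $u_-+u_+$ is constant, that is, if $g$ is symmetric about its mode. Hence the usual absorption and elimination curves $u^ke^{-\rho u}$ and $e^{-\rho_1u}-e^{-\rho_2u}$ are rigid.

**Theorem 1.** *Let two specifications, the second marked by tildes, satisfy (A1) and (A2) of Appendix A and give the same law of $(T_i,U_i,V_i)$. Suppose that $\nu\ne0$. Then $\tilde g$ is a constant multiple of $g$. Suppose further that either*

*(a) $g$ is strictly monotone on $[\min(\delta_2,\tilde\delta_2),T]$, or*

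*(b) $g$ is rigid and both specifications satisfy (A3).*

*Then $\gamma_t=\tilde\gamma_t$ almost everywhere, for almost every $t\ge\max(\delta_1,\tilde\delta_1)$.*

In particular, both lags are identified when they are the extreme points of the support of each $\gamma_t$. The theorem needs only second moments, and it assumes no smoothness of $\beta$.

Neither the jumps nor a condition on the pulse can be dispensed with.

* Let $\nu=0$, and let $e$ be an independent normal error with positive variance. Add to $\beta(\cdot,t)$ a small function orthogonal to $\operatorname{cov}\{X(\cdot),X(t)\}$. After $\alpha(t)$ and the variance of $e$ are adjusted, the law of the data is unchanged. So even two basis coefficients are not identified, although the law of $X$ may be known.
* Let $g\equiv1$, $Z=0$ and $\mu_X=0$, and take $\gamma_t=B'$ for a smooth bump $B$ supported in $(0,t)$. Translating the bump moves the window and leaves (3) unchanged.

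### 3.2. Proposed estimation algorithm

From now on the lags are known. Put $c_p=\int z^p\nu(dz)$, and fix the scale of $g$ by setting $c_4=1$. Given $T_i=t$, let $\kappa_p(t)$ be the $p$th cumulant of $U$, and let $\lambda_p(t)$ be the joint cumulant of $V$ and $p-1$ copies of $U$. For $p\ge3$, (3) and (A2) give

$$\kappa_p(t)=\kappa_p(0)+c_p\int_0^tg^p\,du,\qquad \lambda_p(t)=c_p\int_0^tg^{p-1}B_t\,du.\tag{4}$$

The Gaussian component has disappeared, and the measurement error enters only through the constant $\kappa_p(0)$. In particular $g^4=\kappa_4'$. We use even orders, for which $c_p>0$. Define

$$A_j(f,\gamma;t)=\int_0^tf^{2j+1}(\gamma*f)\,du,\qquad \theta_j(t)=\frac{\lambda_{2j+2}(t)}{c_{2j+2}} .$$

Then $\theta_j(t)=A_j(g,\gamma_t;t)$ for every $j\ge1$.

One-dimensional smoothing of $U_i^p$ and $V_iU_i^{p-1}$ against $T_i$ yields estimators $\hat g$ and $\hat\theta_j$, which are specified in Appendix C. For a class $\mathcal G$ of profiles and an integer $J$, let

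$$\hat\gamma_t\in\arg\min_{\gamma\in\mathcal G}\sum_{j=1}^J\{A_j(\hat g,\gamma;t)-\hat\theta_j(t)\}^2,\qquad \hat\beta(s,t)=\hat\gamma_t(t-s).\tag{5}$$

Kim et al. (2011) take $\beta(s,t)=\sum_{k=1}^Kb_k(t)\varphi_k(s-t+\delta_1)$. This corresponds to $\mathcal G=\operatorname{span}(\psi_1,\dots,\psi_K)$ with $\psi_k(u)=\varphi_k(\delta_1-u)1_{[\delta_2,\delta_1]}(u)$. Setting $v_{jk}(t)=A_j(g,\psi_k;t)$, we obtain

$$v(t)b(t)=\theta(t).$$

This has the form of their normal equation, with rows now indexed by cumulant order. The estimator (5) becomes $\hat b=(\hat v^{\mathrm T}\hat v)^{-1}\hat v^{\mathrm T}\hat\theta$. Below, $\|\hat\beta-\beta\|_\infty$ is the supremum over $t\in[\delta_1,T]$ and $s\in[t-\delta_1,t-\delta_2]$.

**Theorem 2.** *Assume (A1), (A2) and (B1)–(B3). Let $\beta$ have the basis form above, with bounded $\varphi_k$ that are linearly independent in $L^2$, and with $b_k$ that have Lipschitz derivatives. Suppose that $g(0)>0$, or that $g$ is known and is used in place of $\hat g$. Then, for every sufficiently large fixed $J$,*

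$$\|\hat\beta-\beta\|_\infty=O_P\{(\log n/n)^{2/5}\}.$$

*If $g$ is exponential and the $\varphi_k$ are B-splines, then $J=K$ suffices.*

This is the optimal uniform rate for a univariate regression function with two derivatives (Stone, 1982). For comparison, the bound of Kim et al. (2011), which uses repeated visits but not the structure (2), is at best of order $n^{-1/4}$ under their bandwidth conditions.

### 3.3. The minimax rate without a fixed basis

For $r>0$, let $\mathcal H_r$ consist of the functions on $[\delta_2,\delta_1]$, extended by zero, whose Hölder norm of order $r$ is at most the constant $C_0$ of Appendix A. For integer $r$, this refers to a Lipschitz derivative of order $r-1$. Let $\mathcal P_r$ be the class of specifications that satisfy (A1), (A2) and (B1)–(B3) and have $\gamma_t\in\mathcal H_r$ for all $t$. Put

$$\rho_n=(\log\log n/\log n)^r .$$

**Theorem 3.** *(a) Take $\mathcal G=\mathcal H_r$ and $J=\lfloor c\log n/\log\log n\rfloor$ in (5), with $c>0$ sufficiently small. Then, for some $C<\infty$,*

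$$\sup_{\mathcal P_r}P(\|\hat\beta-\beta\|_\infty>C\rho_n)\to0 .$$

*(b) If $C_0$ is sufficiently large, there is $c'>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\mathcal P_r}P(\|\check\beta-\beta\|_\infty>c'\rho_n)\ge\tfrac12,$$

*where the infimum is over all estimators. The lower bound holds even if the laws of $X$, $\varepsilon$ and $e$ are known and $\gamma_t$ does not depend on $t$.*

Ignorance of the pulse, the shocks and the errors therefore costs nothing in the rate. The rate also does not depend on the order to which $g$ vanishes at zero, which governs the smoothness of the shot noise paths.

Part (b) is not immediate from the linear equations (4). The full law also contains cumulants that are nonlinear in $\beta$, and these might carry more information. The proof constructs two profiles for which such cumulants match as well. Moment matching is a standard route to rates of this type (see Wu and Yang, 2020). Our construction uses the classical Prouhet–Tarry–Escott device of changing the constant term of a polynomial (Borwein and Ingalls, 1994), here with nodes that remain uniformly separated.

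## 4. Discussion

Under (2), repeated visits are not needed to identify a recent history effect. Their absence limits resolution. A profile with a few basis coefficients is estimable at a univariate smoothing rate, whereas in the worst case $n$ single visits resolve only about $\log n/\log\log n$ features of a general profile.

The conclusions depend on the structure of the predictor. Shocks must be homogeneous in time and begin at a known origin, and visit times must cover $[0,T]$. This is how the cross-section reveals the time scale of the pulse. The lags are identified, but our rates treat them as known. The results are asymptotic and we report no numerical study. Since high-order cumulants are noisy, practical use is likely to require large surveys and small $K$.

## Appendix A. Assumptions

Conditions (A1) and (A2) are in force throughout. Condition (A3) is used only in Theorem 1(b).

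**(A1)** The variables $T_i,Z_i,L_i,\varepsilon_i$ are independent, and $T_i$ has an almost everywhere positive density on $[0,T]$. The functions $\mu_X$ and $g$ and the paths of $Z$ are continuous, and $g>0$ on $(0,T]$. Also $\int z^2\nu(dz)<\infty$, and each $\gamma_t$ is integrable.

**(A2)** The error $\varepsilon_i$ has finite variance, and $\phi_\varepsilon\neq0$ on a dense set. For $T_i\ge\delta_1$, $E(e_i\mid T_i,X_i,\varepsilon_i)=0$ and $E(e_i^2\mid T_i)<\infty$.

**(A3)** Given $T_i=t\ge\delta_1$, the error $e_i$ is independent of $(X_i,\varepsilon_i)$, and its characteristic function is nonzero on a dense set.

For the rates, fix an integer $d\ge0$ and a constant $C_0>1$. Conditions involving $V$ or $\gamma_t$ refer to $t\in[\delta_1,T]$.

**(B1)** We have $c_4=1$ and $\|g\|_{C^{d+1}[0,T]}\le C_0$. Also $g^{(k)}(0)=0$ for $k<d$, and $g^{(d)}(0)\ge1/C_0$. On $[\delta_2,T]$, both $g$ and $|g'|$ are at least $1/C_0$.

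**(B2)** The density of $T_i$ lies in $[1/C_0,C_0]$. For all $p\ge2$, each of $\int|z|^p\nu(dz)$, $E_t|U|^p$ and $E_t|V|^p$ is at most $(C_0p)^p$.

**(B3)** As functions of $t$, the quantities $E_tU$, $\operatorname{var}_tU$, $E_tV$ and $\operatorname{cov}_t(U,V)$ have Hölder norm of order two at most $C_0$. Also $|\gamma_t|\le C_0$ and $|\gamma_t-\gamma_{t'}|\le C_0|t-t'|$.

## Appendix B. Proofs

### Proof of Theorem 1

Put $\mathcal M(\omega)=\int|z|^{2+i\omega}\nu(dz)$. This function is continuous and $\mathcal M(0)>0$, so it has no zeros near the origin. Cancelling a multiplicative convolution by Mellin transforms is a known technique (see Jacobsen et al., 2009).

*Step 1: the pulse.* For almost all $t'<t$, the data determine the ratio

$$E_te^{iaU}/E_{t'}e^{iaU}=\exp\{\Lambda_t(a,0)-\Lambda_{t'}(a,0)\}$$

on a dense set of $a$. By continuity they determine the exponent for all $a$. Minus its second derivative equals

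$$\text{constant}+\int_{t'}^t\!\int z^2g(u)^2e^{iazg(u)}\,\nu(dz)\,du .$$

This is the Fourier transform of a finite signed measure on $\mathbb R$, in which the constant affects only the mass at zero. Integrating $|x|^{i\omega}1\{x\ne0\}$ against that measure gives $\mathcal M(\omega)\int_{t'}^tg^{2+i\omega}du$. The last expression therefore agrees for the two specifications, and by continuity it does so for all $t'<t$. Differentiating in $t$,

$$\mathcal M(\omega)g(t)^{2+i\omega}=\tilde{\mathcal M}(\omega)\tilde g(t)^{2+i\omega},\qquad t>0.$$

Taking $\omega=0$ shows that $\tilde g$ is a multiple of $g$. Rescale $\tilde L$ so that $\tilde g=g$. Then $\tilde{\mathcal M}=\mathcal M$.

*Step 2: the cross terms.* Fix $t\ge\max(\delta_1,\tilde\delta_1)$ outside a null set, and drop it from $B_t$. By (3),

$$-\partial_a\partial_b\Lambda_t(a,b)=\text{constant}+\int_0^t\!\int z^2gB\,e^{iz(ag+bB)}\,\nu(dz)\,du .$$

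This is the Fourier transform of a finite signed measure $N$ on $\mathbb R^2$. For bounded Borel $f$,

$$\int_{x\ne0}|x|^{i\omega}f(y/x)\,N(dx,dy)=\mathcal M(\omega)\int_0^tg^{1+i\omega}B\,f(B/g)\,du.\tag{B.1}$$

Under (A2), $E_t(Ve^{iaU})/E_te^{iaU}=-i\partial_b\Lambda_t(a,0)$ on a dense set. So the data determine the first marginal of $N$, and hence (B.1) for $f=1$.

Under (A3), divide the joint characteristic function of $(U,V)$ by its two marginals. On a dense set, the result is $\exp\{\Lambda_t(a,b)-\Lambda_t(a,0)-\Lambda_t(0,b)\}$. So the data determine $N$, and hence (B.1) for every $f$.

In either case, cancel $\mathcal M(\omega)$ for small $\omega$. This gives

$$\int_0^tg^\zeta B\,f(B/g)\,du=\int_0^tg^\zeta\tilde B\,f(\tilde B/g)\,du\tag{B.2}$$

for $\zeta=1+i\omega$ with $\omega$ near zero. Both sides are analytic in $\operatorname{Re}\zeta>0$. Thus (B.2) holds for $\zeta=1,2,\dots$.

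*Step 3: the surface.* In case (a), $B-\tilde B$ vanishes before $\min(\delta_2,\tilde\delta_2)$. Beyond that point $g$ is positive and injective. By (B.2) with $f=1$ and the Weierstrass theorem, $B=\tilde B$.

In case (b), take $f(w)=w^{-1}1\{w>c\}$ with $c>0$. Put $A=\{B/g>c\}$ and $\tilde A=\{\tilde B/g>c\}$, as subsets of $(0,t]$. Then $\int_Ag^kdu=\int_{\tilde A}g^kdu$ for all integers $k\ge2$. Measures on a compact interval are determined by their moments, and $g>0$ on $(0,T]$. Hence Lebesgue measure on $A$ and on $\tilde A$ have the same image under $g$. Rigidity gives $A=\tilde A$ up to a null set. The same argument applies to $\{B/g<-c\}$. Letting $c$ range over the positive rationals yields $B=\tilde B$.

We now have $(\gamma_t-\tilde\gamma_t)*g=0$ on $[0,t]$. By the theorem of Titchmarsh (1926), if the convolution of two integrable functions vanishes on $[0,t]$, then they vanish almost everywhere on intervals $[0,t_1]$ and $[0,t_2]$ with $t_1+t_2\ge t$. Since $g>0$ on $(0,T]$, we conclude that $\gamma_t=\tilde\gamma_t$. ∎

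### Two lemmas

Below, $C$ denotes constants that may change from line to line and do not depend on $n$, $J$ or $t$. The bandwidth is $h=(\log n/n)^{1/5}$. In the setting of Theorem 3, all bounds are uniform over $\mathcal P_r$.

**Lemma 1.** *Under (B1) there is $J_0$ with the following property. Let $J\ge J_0$ and $t\in[\delta_1,T]$, and let $\gamma$ be bounded and supported in $[\delta_2,\delta_1]$. Then*

$$\sup_{u\le t}\Big|\int_0^u\gamma\Big|\le CJ^{-1}\|\gamma\|_\infty+C^Ja,\qquad a=\max_{1\le j\le J}|A_j(g,\gamma;t)| .$$

*Proof.* Norms are suprema over $[0,t]$. Put $\Gamma_0=\gamma$, $\Gamma_{k+1}(u)=\int_0^u\Gamma_k$ and $B=\gamma*g$. Integration by parts gives

$$B=g^{(d)}(0)\Gamma_{d+1}+g^{(d+1)}*\Gamma_{d+1}.$$

The same identity links $\int_0^uB$ to $\Gamma_{d+2}$. Hence $\|B\|\le C\|\Gamma_{d+1}\|$, and Gronwall's inequality gives $\|\Gamma_{d+2}\|\le C\sup_u|\int_0^uB|$.

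Note that $B=0$ on $[0,\delta_2]$. Fix $u_0\in[\delta_2,t]$. On $[0,C_0^2]$, let $F(x)=x^{-3/2}$ for $x\in g^2([\delta_2,u_0])$, and let $F(x)=0$ otherwise. The supremum and total variation of $F$ are at most $C$.

Jackson's theorem in $L^1$ states that a function on a fixed interval lies within $C/J$ times its total variation of some polynomial of degree less than $J$ (DeVore and Lorentz, 1993, Chapter 7). Let $\pi$ be such a polynomial for $F$. Its $L^1$ norm is at most $C$. Expanding it in Legendre polynomials shows that its monomial coefficients have absolute sum at most $C^J$.

On $[\delta_2,T]$ the map $g^2$ is monotone, with derivative bounded away from zero. Therefore

$$\Big|\int_0^{u_0}B\Big|=\Big|\int_{\delta_2}^tBg^3F(g^2)\,du\Big|\le\Big|\int_0^tBg^3\pi(g^2)\,du\Big|+\frac CJ\|B\|\le C^Ja+\frac CJ\|B\| .$$

We have proved the case $k=d+1$ of

$$\|\Gamma_{k+1}\|\le C_kJ^{-1}\|\Gamma_k\|+C^Ja.\tag{B.3}$$

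For $k\ge1$ and $\ell\le t$, averaging over an interval of length $\ell$ gives $\|\Gamma_k\|\le2\ell^{-1}\|\Gamma_{k+1}\|+\ell\|\Gamma_{k-1}\|$. Insert (B.3) and take $\ell=4C_k/J$, which is at most $\delta_1$ for large $J$. Absorbing $\frac12\|\Gamma_k\|$ on the left yields (B.3) for $k-1$. Descending to $k=0$ proves the lemma. ∎

**Lemma 2.** *Assume (A1), (A2) and (B1)–(B3).*

*(i) For fixed $p$, $\|\hat\kappa_p-\kappa_p\|_\infty=O_P(h^2)$. Under the hypotheses of Theorem 2, the same holds for $\hat\lambda_p$.*

*(ii) For $J$ as in Theorem 3(a), the errors of $\hat\kappa_p$ and $\hat\lambda_p$ are $J^{CJ}O_P(h)$, uniformly in $t$ and $p\le2J+2$. The constant $C$ does not depend on $c$.*

*(iii) With $q=g^4$, we have $\|\hat q-q\|_\infty=O_P(h)$ and $\sup_u|\int_0^u(\hat q-q)|=O_P(h^2)$.*

*Proof.* By Chernoff's bound, with probability tending to one, each third of each bin contains between $nh/C$ and $Cnh$ visits. Condition on such a design. Each fitted value is then a weighted sum of at most $Cnh$ terms. The weights are bounded by $C/(nh)$ and reproduce linear functions.

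The bias is therefore at most $Ch$ times the Lipschitz constant of the regression function. It is also at most $Ch^2$ times the Lipschitz constant of its derivative. The stochastic term is linear in $t$ within a bin, so it need only be controlled at $O(1/h)$ endpoints.

(i) Moments are polynomials in cumulants, and conversely. By (4), (B1) and (B3), $E_tU^p$ has a Lipschitz derivative. Under the hypotheses of Theorem 2 so does $E_t(VU^{p-1})$, because each $\psi_k*g$ is Lipschitz. Hence the bias is $O(h^2)$.

Truncate the smoothed variables at $n^{1/10}$. By (B2), this alters no observation with probability tending to one, and it alters the means by $O(n^{-1})$. Bernstein's inequality and a union bound make the stochastic term $O_P[\{\log n/(nh)\}^{1/2}]=O_P(h^2)$. The bound passes from moments to cumulants.

(ii) A moment or cumulant of order $p$, written in terms of the other kind, is a sum of at most $p^p$ products. Each product has total order $p$ and a coefficient of size at most $p!$. By (B1)–(B3) and (4), it follows that all moments and cumulants of order $p\le2J+2$, and their Lipschitz constants, are at most $(CJ)^{Cp}$.

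The bias of the moment estimators is thus at most $J^{CJ}h$. Summing variances over endpoints and orders, the maximal stochastic term has mean square at most $J^{CJ}/(nh^2)\le J^{CJ}h^2$. Since $J^{CJ}\le n^{Cc}$, these errors are below one with probability tending to one when $c$ is small. The same polynomial formulas then amplify them by at most a further factor $J^{CJ}$.

(iii) The function $q=\kappa_4'$ is Lipschitz, so the first bound follows from (i). At a bin endpoint $u$ the difference quotients telescope, giving $\int_0^u\hat q=\hat\kappa_4(u)-\hat\kappa_4(0)$. This proves the second bound at endpoints. An incomplete bin adds $O_P(h^2)$. ∎

### Proof of Theorem 2

We first show that the smallest singular value of $v(t)$ is bounded away from zero. On the span of the $\psi_k$, the map $\gamma\mapsto\sup_u|\int_0^u\gamma|$ is a norm. It is therefore equivalent to $\|\gamma\|_\infty$ and to the norm $|b|$ of the coefficient vector. For large fixed $J$, the first term on the right in Lemma 1 can be absorbed on the left. This gives $|b|\le C|v(t)b|$ for all $b$ and $t$.

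Suppose instead that $g\propto e^{-\rho u}$, that the basis consists of B-splines, and that $J=K$. By the variation diminishing property of B-splines, a nonzero $\gamma$ in the span has at most $K-1$ sign changes. The same is true of $B=\gamma*g$, because $e^{\rho u}B(u)$ is a multiple of $\int_0^ue^{\rho w}\gamma(w)\,dw$. So some polynomial $\pi$ of degree less than $K$ satisfies $\int_0^tBg^3\pi(g^2)\,du>0$. Hence $v(t)$ is nonsingular, and continuity in $t$ gives the uniform bound.

It remains to show that $\hat v-v$ and $\hat\theta-\theta$ are uniformly $O_P(h^2)$. For known $g$, this follows from Lemma 2(i).

If $g(0)>0$, then $\min g>0$. Lemma 2(iii) gives $\|\hat g-g\|_\infty=O_P(h)$ and, for fixed $p\ge1$,

$$\hat g^p-g^p=\tfrac p4g^{p-4}(\hat q-q)+O_P(h^2).$$

Integration by parts now yields

$$\sup_u\Big|\int_0^uf\,(\hat g^p-g^p)\Big|=O_P(h^2),\tag{B.4}$$

uniformly over $f$ with bounded supremum and Lipschitz constant. Taking $f=1$ shows that $\hat c_p-c_p$, and hence $\hat\theta-\theta$, is $O_P(h^2)$.

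With $p=2j+1$, the difference $\hat v_{jk}(t)-v_{jk}(t)$ equals

$$\int_0^t(\hat g^p-g^p)(\psi_k*g)\,du+\int_0^t\psi_k(w)\int_0^{t-w}g^p(u+w)(\hat g-g)(u)\,du\,dw+\int_0^t(\hat g^p-g^p)\{\psi_k*(\hat g-g)\}\,du .$$

The first two terms are $O_P(h^2)$ by (B.4). The third is a product of two $O_P(h)$ errors. Thus $\hat b-b=O_P(h^2)$ uniformly in $t$. ∎

### Proof of Theorem 3(a)

By Lemma 2(iii), $\|\hat g-g\|_\infty=O_P(h^{1/4})$. Jensen's inequality for the probability measure $z^2\nu(dz)/c_2$, together with $c_4=1$, gives $c_{2j+2}\ge c_2^{1-j}\ge C^{-j}$. Also $\int_0^Tg^{2j+2}\ge C^{-j}$.

Combining these bounds with Lemma 2(ii), both

$$\hat\theta_j(t)-\theta_j(t)\qquad\text{and}\qquad A_j(\hat g,\gamma;t)-A_j(g,\gamma;t)$$

are $J^{CJ}O_P(h^{1/4})$, uniformly in $j\le J$, $t$ and $\gamma\in\mathcal H_r$. Compare the criterion (5) at $\hat\gamma_t$ with its value at $\gamma_t$. For $\gamma=\hat\gamma_t-\gamma_t$, this gives

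$$a:=\max_{j\le J}|A_j(g,\gamma;t)|=J^{CJ}O_P(h^{1/4}).$$

On any subinterval $I$ of the window of length $\ell$, the function $\gamma$ is within $C\ell^r$ of a polynomial $\pi$ of degree less than $r$. Equivalence of norms and scaling give $\sup_I|\pi|\le C\ell^{-1}\sup_{I'}|\int_{I'}\pi|$, where $I'$ ranges over the subintervals of $I$. Consequently, by Lemma 1,

$$\|\gamma\|_\infty\le\frac C\ell\sup_{u\le t}\Big|\int_0^u\gamma\Big|+C\ell^r\le\frac{C'}{\ell J}\|\gamma\|_\infty+\frac{C^Ja}\ell+C\ell^r .$$

Taking $\ell=2C'/J$, we obtain

$$\|\hat\beta-\beta\|_\infty\le CJ^{-r}+J^{CJ}O_P(h^{1/4}).$$

For small $c$, we have $J^{CJ}\le n^{1/40}$, and the last term is $o_P(\rho_n)$. ∎

### Proof of Theorem 3(b)

*Step 1: the submodel.* Let $T_i$ be uniform, and let $\mu_X$, $Z$ and $\alpha$ vanish. Let $L$ be a compensated unit rate Poisson process. Let $\varepsilon$ and $e$ be independent standard normal errors, and set $V=0$ for $T_i<\delta_1$. Writing $D$ for differentiation, take

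$$g(u)=e^{-u},\quad\mathcal D=D+1\qquad\text{if }d=0,$$

$$g(u)=(1-e^{-u})^d,\quad\mathcal D=D(D+1)\cdots(D+d)/d!\qquad\text{if }d\ge1.$$

The Laplace transform of $g$ is the reciprocal of the symbol of $\mathcal D$. Hence $(\mathcal DB)*g=B$ for every smooth $B$ supported in $(\delta_2,\delta_1)$. We may therefore choose $B$ freely and set $\gamma_t=\mathcal DB$ for all $t$.

*Step 2: two sets of nodes.* Let $M=\lceil3\log n/\log\log n\rceil$ and $m=(d+1)M$, and define

$$\Pi(x)=x\prod_{k=1}^m(1-x^2/k^2).$$

For $|x|<m+1$, Euler's product shows that $\sin(\pi x)/\pi$ equals $\Pi(x)$ times a number in $(0,1]$. For each integer $l$ with $|l|\le m$, the values $\Pi(l\pm\frac14)$ thus have opposite signs and modulus at least $1/(\pi\sqrt2)>\frac15$.

It follows that $\Pi-\frac15$ has a root $a_l\in(l-\frac14,l+\frac14)$, and these are all of its $2m+1$ roots. Since $|\Pi(x)|\le|x|$ on $[-1,1]$, we have $|a_0|\ge\frac15$. The polynomials $\Pi$ and $\Pi-\frac15$ differ only in their constant terms, so Newton's identities give

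$$\sum_{|l|\le m}a_l^k=\sum_{|l|\le m}l^k,\qquad0\le k\le2m.\tag{B.5}$$

*Step 3: two profiles.* Put

$$u_0=\frac{\delta_1+\delta_2}2,\qquad\eta=\frac{\min(1,\delta_1-\delta_2)}{4(m+1)},\qquad u(x)=u_0-\log(1+\eta x).$$

For $|x|\le m+1$ we have $4\eta/5\le|u'(x)|\le4\eta/3$. Each of the sets $\{u(l)\}$ and $\{u(a_l)\}$ therefore has spacings of at least $2\eta/5$. Moreover $|u(a_l)-u_0|\ge4\eta/25$ for every $l$.

Let $H$ be smooth, supported in $(-\frac1{10},\frac1{10})$, and equal to $x^{d+1}/(d+1)!$ near zero. With $H_\eta(w)=c_*\eta^{r+d+1}H(w/\eta)$, define

$$B^0(w)=\sum_{|l|\le m}H_\eta\{w-u(l)\},\qquad B^1(w)=\sum_{|l|\le m}H_\eta\{w-u(a_l)\}.$$

Within each sum the bumps are disjoint, and they lie inside the window. The $k$th derivatives of $\gamma^i=\mathcal DB^i$ are at most $C_kc_*\eta^{r-k}$. So both profiles belong to $\mathcal H_r$ for small $c_*$, and both specifications belong to $\mathcal P_r$ for large $C_0$. Also

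$$\gamma^0(u_0)-\gamma^1(u_0)=c_*\eta^r/d!\asymp\rho_n.\tag{B.6}$$

Let $f$ be continuous with $f(0)=0$. Because the bumps are disjoint,

$$\int e^{-kw}f\{B^1(w)\}\,dw=e^{-ku_0}\sum_{|l|\le m}(1+\eta a_l)^k\int e^{-kw}f\{H_\eta(w)\}\,dw .$$

The same formula holds for $B^0$ with $l$ in place of $a_l$. By (B.5), the two integrals agree for $0\le k\le2m$. For $j\le2M$, the function $g^j$ is a polynomial in $e^{-w}$ of degree at most $2m$. Hence $\int B^0=\int B^1$, and for all real $b$ and $t\ge\delta_1$,

$$\int_0^tg^j\big(e^{ibB^0}-e^{ibB^1}\big)\,dw=0,\qquad0\le j\le2M.\tag{B.7}$$

*Step 4: the two laws are close.* For $t<\delta_1$ the conditional laws coincide. For $t\ge\delta_1$, the jump parts of the exponents in (3) differ by

$$\int_0^te^{iag}\big(e^{ibB^0}-e^{ibB^1}\big)\,dw .$$

Expand $e^{iag}$ to degree $2M-1$. By (B.7) and $0\le g\le1$, this difference has modulus at most $2Ta^{2M}/(2M)!$.

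Both exponents have nonpositive real part. Including the normal errors, the characteristic functions of $(U,V)$ therefore differ by at most

$$2Te^{-(a^2+b^2)/2}\,a^{2M}/(2M)! .$$

By Fourier inversion, the two densities differ everywhere by at most $T/M!$. Second moments are bounded, so their $L^1$ distance is at most $CR^2/M!+C/R^2$ for any $R>0$. Taking $R^2=(M!)^{1/2}$ bounds it by $C(M!)^{-1/2}$, uniformly in $t$.

Since $\log M!\sim3\log n$, the total variation distance between the laws of the two samples is at most $Cn(M!)^{-1/2}\to0$. Every test between them thus has maximal error probability at least $\frac12-o(1)$. Together with (B.6), this proves the claim. ∎

## Appendix C. Estimation procedures

Divide $[0,T]$ at points $0=t_0<\dots<t_N=T$, one of which is $\delta_1$, into bins with lengths between $h$ and $2h$. The bins are closed on the left, and the last is also closed on the right.

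Within each bin, fit least squares lines in $T_i$ to $U_i^p$ and, for bins in $[\delta_1,T]$, to $V_iU_i^{p-1}$, for $1\le p\le2J+2$. Substituting the fitted values into the formulas that express cumulants through moments gives $\hat\kappa_p(t)$ and $\hat\lambda_p(t)$.

On the $l$th bin, set

$$\hat q=\frac{\hat\kappa_4(t_l)-\hat\kappa_4(t_{l-1})}{t_l-t_{l-1}},\qquad\hat g=\{\max(\hat q,0)\}^{1/4}.$$

Finally, put

$$\hat c_p=\frac{\hat\kappa_p(T)-\hat\kappa_p(0)}{\int_0^T\hat g^p\,du},\qquad\hat\theta_j(t)=\frac{\hat\lambda_{2j+2}(t)}{\hat c_{2j+2}},\qquad\hat v_{jk}(t)=A_j(\hat g,\psi_k;t).$$

Any undefined quantity is set to zero. Under the conditions of Theorems 2 and 3, this is needed only on an event whose probability tends to zero.
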